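# Accuracy Limits of the Dissipativity Approach to Probability Control on Cyclic Networks: Square and Cube Laws in the Sensing Radius

Claude

*Autonomous unpublished manuscript*

*Abstract* – **We determine the best worst-case consensus error that the dissipativity approach of Tsumura, Nguyen, Wakayama and Hara can deliver on a ring of $N$ production processes with real stock levels, unit transports and no external flow. Each route applies an odd memoryless probability law to a linear signal that reads $r$ processes on either side, and the supply rate has their passivity form. If the storage function may not increase along any sample path, as in their procedures or with deterministic actuators, the optimal error is $\Theta(1+N/r^2)$. If it may not increase in expectation, the optimal error is $\Theta(1+N/r^3)$. We also find both leading constants for fixed $r$ and $N\to\infty$. The lower bounds allow route-dependent designs, stable dynamic compensators and any continuous storage function.**

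## I. Introduction

Many large networks are operated through actuators that act in indivisible steps and at random times. Tsumura, Nguyen, Wakayama and Hara [1] proposed to control the probabilities of such actions and to certify the closed loop by dissipativity. Their main application is a ring of $N$ production processes whose stock levels are to be equalized by vehicles. They prove that a storage function does not increase in expectation.

This certificate does not say how well the stock is finally balanced. The controllers have dead zones, and differences too small to trigger a transport add up around the ring. The worst-case error is therefore at least proportional to $N$. Two questions follow. (i) How much of this error can a better compensator and storage function remove, if each route may read $r$ processes on either side? (ii) Can the randomness of the actuators improve the accuracy?

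We answer both questions for rings without external flow. We consider all designs with a stable linear compensator, odd memoryless probability laws and a supply rate of the form used in [1]. Material still moves only between neighbors. The optimal worst-case errors over real initial stocks are as follows.

| Storage does not increase | All $N\ge 2r$ | Fixed $r$, $N\to\infty$ |
|---|---|---|
| along every sample path | $\Theta(1+N/r^2)$ | $\sim N/(4r^2)$ |
| in expectation | $\Theta(1+N/r^3)$ | $\sim 3N/(4r(r+1)(r+2))$ |

The procedures of [1] belong to the first row with $r=1$. Within this framework, an error independent of $N$ requires a radius of order $N^{1/2}$ with deterministic actuators. With probability control, order $N^{1/3}$ is necessary and sufficient.

Residual gradients are familiar in discrete load balancing [2]–[4]. In particular, [3] reduces the residual slope to $1/3$ by comparing nodes up to three steps apart. Quantized gossip [5] and randomized rounding [6], [7] reach a bounded discrepancy using only neighbors. However, they work with integer loads, coordinate the active edges, and keep exchanging units after balance. The effect of neighborhood size on the stability of linear consensus is studied in [8]. To our knowledge, neither law in the table was known.

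Several ingredients come from other fields. Descent on a filtered quadratic error is used in halftoning, where it gives a pointwise bound on the filtered error [9]. Here we must bound the unfiltered error. The benefit of activating random subsets of coordinates is known from parallel coordinate descent [10], [11]. The constant in the first row corresponds to the sharp inequality of Kravitz and Steinerberger for convolution kernels [12, Theorem 2]. The second row uses classical parabolic weights, a discrete form of the kernel in [13]. Our lower bound does not assume a convolution structure, and it applies to the actual error of the closed loop.

Section II recalls the model. Section III states the main result and proves the lower bounds, and Section IV gives matching designs. Section V evaluates the bounds, and Section VI concludes.

## II. Motivating Example

### A. Outline of the manufacturing system

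The production processes (PPs) are indexed modulo $N$, and $\mathrm{dist}(i,j)$ is their distance on the ring. PP $i$ has input and output stock levels $x_I^i,x_O^i\in\mathbb R$. Route $i$ carries $u_i(t)$ units from PP $i$ to PP $i+1$. The model of [1] is

$$
\begin{aligned}
x_I^i(t+1)&=(1-h^i)x_I^i(t)+h^ix_O^i(t)+u_{i-1}(t-d^i),\\
x_O^i(t+1)&=h^ix_I^i(t)+(1-h^i)x_O^i(t)-u_i(t).
\end{aligned}\tag{1}
$$

The production gains $h^i\in(0,1)$ and the known integer delays $d^i\ge0$ are arbitrary. The routes are initially empty. We write $x$ for the vector of all $2N$ stock levels and $\bar x$ for their initial average.

### B. Stochastic transportation actuator

Route $i$ receives a scalar signal $y_i$ and has a probability law $f_i:\mathbb R\to[-1,1]$. Given the past, the actuators act independently:

$$
u_i=\begin{cases}\operatorname{sign}f_i(y_i)&\text{with probability }|f_i(y_i)|,\\0&\text{otherwise.}\end{cases}\tag{2}
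$$

An actuator is deterministic if $f_i$ takes values in $\{0,\pm1\}$.

### C. Total stock coordinates

Let $s_i$ be the inventory position of PP $i$, which includes the material on its way there:

$$
s_i(t)=x_I^i(t)+x_O^i(t)+\sum_{k=1}^{d^i}u_{i-1}(t-k).
$$

Let $(Zs)_i=s_{i+1}$ and $D=I-Z$. Then (1) gives

$$
s(t+1)=s(t)-D^Tu(t).\tag{3}
$$

The differences $g_i=x_O^i-x_I^i$ satisfy

$$
g_i(t+1)=(1-2h^i)g_i(t)-u_i(t)-u_{i-1}(t-d^i).\tag{4}
$$

The plant thus consists of the integrators (3) and a stable linear system, whose state is $g$ together with finitely many past inputs.

We write $\tilde s=s-2\bar x\mathbf 1$. It lies in $\mathbf 1^\perp$, the space of vectors with zero sum. The unit vectors are $e_i$, and $\mathbf 1_J$ is the indicator vector of a set $J$.

### D. Discussion

Procedure 1 of [1] treats $d^i=0$ and $h^i=h$. It uses $y_i=x_O^i-x_I^{i+1}$ and requires $E[u_iy_i]\ge\delta E[u_i^2]$ with $\delta\ge1/(1-h)$. This has two consequences.

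First, route $i$ is idle when $|y_i|<\delta$. For $0<\theta<\delta$, the profile $x_I^i=x_O^i=\theta\,\mathrm{dist}(i,0)$ never changes. For even $N$, the worst-case distance from $\bar x$ is therefore at least $N/(4(1-h))$.

Second, under (2) the requirement implies $u_iy_i\ge\delta u_i^2$ for every possible outcome. Hence the storage function does not increase along any sample path. The same holds for Procedure 2 of [1]. Neither procedure uses the freedom to let the storage increase occasionally.

## III. Limits of the Dissipativity Approach

### A. Definitions and main result

**Definition 1**: Let $1\le r\le N/2$. A *design of radius $r$* consists of odd maps $f_i$ in (2) and a signal

$$
y(t)=Cs(t)+C'\eta(t),\qquad \eta(t+1)=\Phi\eta(t)+Gu(t).\tag{5}
$$

Here $\Phi$ is Schur stable, $\eta(0)$ is a linear function of $g(0)$, and $C_{ij}=0$ unless $j\in\{i-r+1,\dots,i+r\}$.

The vector $\eta$ may contain the stable part of the plant and the state of any stable linear compensator, measured from its steady-state value for the current $s$. The radius restricts the steady-state gain $C$, so stock information relayed by a compensator counts toward it. Different routes may use different signals and laws.

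**Definition 2**: A *storage function* is a continuous function $V(s,\eta)\ge0$ such that, for some matrix $\Gamma$ and all real $s,\eta,u$,

$$
V(s-D^Tu,\Phi\eta+Gu)-V(s,\eta)\le-y^Tu+u^T\Gamma u.\tag{6}
$$

Let $\Delta V$ be the change of $V$ in one closed-loop step. A design is *mean dissipative* if some storage function satisfies $E[\Delta V\mid s,\eta]\le0$ at every state. It is *surely dissipative* if some storage function satisfies $\Delta V\le0$ with probability one at every state.

Inequality (6) has the supply rate of [1, Propositions 4 and 5], with our sign convention for $y$. Mean dissipativity is the conclusion of those propositions; we do not impose their sufficient conditions. Sure dissipativity implies mean dissipativity, and the two coincide for deterministic actuators.

**Definition 3**: The *error* $\mathcal E\in[0,\infty]$ of a design is the least number such that, for every $x(0)\in\mathbb R^{2N}$,

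$$
\limsup_{t\to\infty}\|x(t)-\bar x\mathbf 1\|_\infty\le\mathcal E\quad\text{almost surely.}
$$

Its infima over the surely dissipative and the mean dissipative designs of radius $r$ are $\mathcal E_{\rm sure}(N,r)$ and $\mathcal E_{\rm mean}(N,r)$.

Define

$$
\sigma_{\rm sure}=\frac2{r^2},\qquad \sigma_{\rm mean}=\frac6{r(r+1)(r+2)}.
$$

**Theorem 4**: There is an absolute constant $c>0$ such that, for every system (1) and all $N\ge2r$,

$$
c\Big(1+\frac N{r^2}\Big)\le\mathcal E_{\rm sure}(N,r)\le5+\frac{5N}{8r^2},
$$

$$
c\Big(1+\frac N{r^3}\Big)\le\mathcal E_{\rm mean}(N,r)\le200+\frac{100N}{r^3}.
$$

For fixed $r$, uniformly in the production gains and delays,

$$
\lim_{N\to\infty}\frac{\mathcal E_{\rm sure}(N,r)}N=\frac{\sigma_{\rm sure}}8,\qquad
\lim_{N\to\infty}\frac{\mathcal E_{\rm mean}(N,r)}N=\frac{\sigma_{\rm mean}}8.
$$

The proof is completed in Section IV-C.

### B. Preliminary results

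Call $s$ a *rest state* if $f_i((Cs)_i)=0$ for all $i$. Starting from $x_I^i=x_O^i=s_i/2$, we then have $\eta=0$ and nothing ever moves. Hence

$$
\mathcal E\ge\tfrac12\|\tilde s\|_\infty\quad\text{for every rest state }s.\tag{7}
$$

We first show that (6) forces a banded quadratic structure, whatever the form of $V$.

**Proposition 5**: Let $N\ge4r$. Suppose that a design of radius $r$ has a storage function and finite error. Then $C=DP$ for a symmetric matrix $P$ such that

(i) $P$ is positive definite on $\mathbf 1^\perp$, and $P\mathbf 1=\kappa\mathbf 1$ for some real $\kappa$;

(ii) $P_{ij}=0$ whenever $\mathrm{dist}(i,j)\ge r$.

The range of $C$ is $\mathbf 1^\perp$. With $K=DPD^T$, a step from $(s,0)$ with input $u$ satisfies

$$
\Delta V\ge-y^Tu+\tfrac12u^TKu,\qquad y=Cs.\tag{8}
$$

**Proof**: Put $V_0(s)=V(s,0)$ and $K=CD^T$. Under zero input, $V$ does not increase and $\eta\to0$. By continuity, $V(s,\eta)\ge V_0(s)$.

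Start at $(s,0)$ and apply the real input $v/n$ for $n$ steps. Since $\Phi$ is stable, $\eta=O(1/n)$ throughout. Summing (6) and letting $n\to\infty$ gives the inequality "$\le$" in

$$
V_0(s-D^Tv)-V_0(s)=-v^TCs+\tfrac12v^TKv.\tag{9}
$$

Replacing $(s,v)$ by $(s-D^Tv,-v)$ gives the reverse inequality. This proves (9), and (8) follows from $V\ge V_0$.

Taking $v=\mathbf 1$ in (9) gives $\mathbf 1^TC=0$. Taking $s=0$ gives $V_0(-D^Tv)=V_0(0)+v^TKv/2$, so $v^TKv\ge0$ for all $v$. Substituting this formula into (9) with $s=-D^Tv'$ gives $v^TKv'=v'^TKv$. Thus $K$ is symmetric and positive semidefinite.

The matrix $C$ is singular, and every vector in its kernel is a rest state. Since the error is finite, (7) forces $\ker C=\operatorname{span}\{\mathbf 1\}$. Hence the range of $C$ is $\mathbf 1^\perp$. With the pseudoinverse $D^+$, the matrix

$$
P^0=D^+K(D^+)^T=D^+C
$$

is positive semidefinite, has kernel $\operatorname{span}\{\mathbf 1\}$, and satisfies $DP^0=C$.

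Now $C_{ij}=P^0_{ij}-P^0_{i+1,j}$. By the radius condition, $P^0_{ij}$ has a single value $c_j$ for all $i$ with $\mathrm{dist}(i,j)\ge r$. Symmetry gives $c_i=c_j$ for such pairs. Since $N\ge4r$, any two indices are at distance at least $r$ from a common third index. So all $c_j$ equal one number $c_0$, and $P=P^0-c_0\mathbf 1\mathbf 1^T$ has the stated properties. ∎

**Proposition 6**: Let $T$ be an $n\times n$ positive semidefinite matrix with $T_{ij}=0$ for $|i-j|\ge r$. Set all entries with an index $0$ or $n+1$ to zero. Then

$$
\mathbf 1^TT\mathbf 1\le r\operatorname{tr}T,\qquad
\mathbf 1^TT\mathbf 1\le\frac1{2\sigma_{\rm mean}}\sum_{i=0}^n\big(T_{ii}-2T_{i,i+1}+T_{i+1,i+1}\big).\tag{10}
$$

**Proof**: By continuity we may assume that $T$ is positive definite. Cholesky factorization preserves the band, so $T$ is a sum of matrices $vv^T$ with each $v$ supported on at most $r$ consecutive indices. Both inequalities are linear in $T$. It suffices to treat one such $v$, supported in $\{1,\dots,r\}$.

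The first inequality is then $(\sum v_j)^2\le r\sum v_j^2$. For the second, put $\varphi_j=j(r+1-j)$ for $0\le j\le r+1$. Its second difference is $-2$, and $\sum\varphi_j=1/\sigma_{\rm mean}$. Summation by parts gives

$$
\sum_{j=0}^r(\varphi_{j+1}-\varphi_j)(v_{j+1}-v_j)=2\sum_jv_j,\qquad
\sum_{j=0}^r(\varphi_{j+1}-\varphi_j)^2=\frac2{\sigma_{\rm mean}}.\tag{11}
$$

The Cauchy–Schwarz inequality completes the proof. ∎

### C. Lower bound for arbitrary designs

The dead zones may vary greatly from route to route. We therefore work on the arc where they are smallest. There, dissipativity bounds the size of $P$. Elsewhere, the dead zones are wide enough to hold a large hill of stock at rest.

**Proposition 7**: Let $q=\lfloor(N/r^2)^{1/3}\rfloor$. Every design has $\mathcal E\ge1/4$. If $q\ge24$, every mean dissipative design of radius $r$ satisfies

$$
\mathcal E\ge\frac{\sigma N}8\Big(1-\frac{23}q\Big)\tag{12}
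$$

with $\sigma=\sigma_{\rm mean}$. Every surely dissipative design of radius $r$ satisfies (12) with $\sigma=\sigma_{\rm sure}$.

**Proof**: The sum $x_I^1+x_O^1$ changes only by integers. If it starts at $1/2$ and $\bar x=0$, one of its terms always has modulus at least $1/4$.

For (12), assume $\mathcal E<\infty$ and take $P,K,\kappa$ from Proposition 5. Define the width of the dead zone of route $i$ by

$$
\delta_i=\inf\{\theta>0:f_i(\theta)\ne0\}\in[0,\infty].
$$

The *mass* of a set of routes is the sum of their $\delta_i$.

*Step 1: every $\delta_i$ is positive.* Choose $j$ with $\mathrm{dist}(i,j)>r$. Then $K_{ij}=0$, while $K_{ii},K_{jj}>0$. Consider a state $(s,0)$ with $y=\theta(e_i-e_j)$, where $0<\theta<\min(K_{ii},K_{jj})/2$. Only routes $i$ and $j$ can act, and (8) gives

$$
\Delta V\ge(K_{ii}/2-\theta)|u_i|+(K_{jj}/2-\theta)|u_j|.
$$

Mean dissipativity forces $f_i(\theta)=0$.

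*Step 2: the lightest arc.* Put $\ell=q^2r^2\le N/q$. Let $A$ be an arc of $\ell$ consecutive routes with least mass, and write this mass as $\mu\ell$. Relabel the ring so that $A=\{1,\dots,\ell\}$.

Step 1 gives $\mu>0$. Also $\mu<\infty$, since otherwise two distinct routes $i,j$ would never act, and $y=\theta(e_i-e_j)$ would give rest states with unbounded error.

We claim that

$$
u^TKu\le2\sum_{i\in A}\delta_i|u_i|\tag{13}
$$

holds for $u=e_i$ with $i\in A$. In the sure case, it holds for every $u\in\{0,\pm1\}^N$ supported in $A$.

Fix such a $u$ and $0<\varepsilon<\mu$. Where $u_i\ne0$, oddness lets us choose $y_i$ with $|y_i|\le\delta_i+\varepsilon$ and $u_if_i(y_i)>0$. Set $y_i=0$ on the rest of $A$. The sum of these values has modulus less than $2\mu\ell$. The complement of $A$ contains two disjoint arcs of $\ell$ routes, so its mass is at least $2\mu\ell$. We can therefore choose $|y_i|<\delta_i$ outside $A$ so that $y\in\mathbf 1^\perp$.

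At a state $(s,0)$ with $Cs=y$, the outcome $u$ has positive probability. In the sure case it must give $\Delta V\le0$. In the mean case with $u=e_i$ it must also do so, because the only other possible outcome is zero, which leaves the state unchanged. Now (8) and $\varepsilon\to0$ give (13).

*Step 3: two places to cut the arc.* Divide the first $4qr^2$ routes of $A$ into $qr$ windows of $4r$ routes. One of them, say $\{a-2r,\dots,a+2r-1\}$, has mass at most $\mu\ell/(qr)$. Choose a window $\{b-2r,\dots,b+2r-1\}$ among the last $4qr^2$ routes in the same way. The set of PPs $J=\{a,\dots,b\}$ satisfies

$$
\ell(1-8/q)\le|J|\le\ell\le N/2.\tag{14}
$$

Let $a-r\le i\le j\le a+r$. Since $P$ is banded,

$$
P_{ij}=(e_i-e_{i-r})^TP(e_j-e_{j+r})=-\sum_{k=i-r}^{i-1}\ \sum_{l=j}^{j+r-1}K_{kl}.
$$

Positive semidefiniteness and (13) give $|K_{kl}|\le(K_{kk}+K_{ll})/2\le\delta_k+\delta_l$. The two ranges of summation are disjoint and lie in the chosen window. Therefore

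$$
|P_{ij}|\le\beta:=\mu\ell/q.\tag{15}
$$

The same bound holds when $i$ and $j$ are within distance $r$ of $b$. At most $r(r-1)$ nonzero entries $P_{ij}$ have $i\in J$ and $j\notin J$. Since $r^2\sigma\le2$ for both values of $\sigma$,

$$
X:=\sum_{i\in J,\ j\notin J}|P_{ij}|\le r^2\beta\le2\beta/\sigma.\tag{16}
$$

*Step 4: $P$ is small on $J$.* We show that

$$
\|P\mathbf 1_J\|_1\le(\mu\ell+9\beta)/\sigma.\tag{17}
$$

From $P\mathbf 1=\kappa\mathbf 1$ we obtain

$$
\|P\mathbf 1_J\|_1\le|\kappa||J|+2X,\qquad
\big|\mathbf 1_J^TP\mathbf 1_J-\kappa|J|\big|\le X.\tag{18}
$$

Suppose first that $\kappa<0$. The vector $v=\mathbf 1_J-(|J|/N)\mathbf 1$ lies in $\mathbf 1^\perp$, so

$$
0\le v^TPv\le\kappa|J|(1-|J|/N)+X.
$$

Thus $|\kappa||J|\le2X$, and (17) follows from (16) and (18).

Now let $\kappa\ge0$. Then $P$ is positive semidefinite, and Proposition 6 applies to its principal submatrix $T$ on $J$. By (16) and (18), it suffices to prove

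$$
\mathbf 1^TT\mathbf 1\le(\mu\ell+3\beta)/\sigma.\tag{19}
$$

In the mean case, the sum in the second inequality of (10) equals

$$
P_{aa}+P_{bb}+\sum_{i=a}^{b-1}K_{ii}\le2\beta+2\mu\ell,
$$

which gives (19).

In the sure case, fix a residue class modulo $r$, and let $i_1<\dots<i_n$ be its members in $J$. By (14), $n\ge2$. Let $u$ equal $(-1)^k$ on routes $i_k,\dots,i_{k+1}-1$ for $1\le k<n$, and zero elsewhere. Then $D^Tu$ is $\pm1$ at $i_1$ and $i_n$, is $\pm2$ at the other $i_k$, and vanishes elsewhere. These points are at least $r$ apart, so (13) gives

$$
4\sum_{k=1}^nP_{i_ki_k}-3P_{i_1i_1}-3P_{i_ni_n}=u^TKu\le2\mu\ell.
$$

Using (15) and summing over the $r$ classes, we get $\operatorname{tr}T\le r(\mu\ell+3\beta)/2$. The first inequality of (10) gives (19).

*Step 5: a rest state with large error.* Define $w_i=0$ on the PPs $1,\dots,\ell+1$. Moving outward from each end of $A$, take $k=\lfloor(N-\ell)/(2\ell)\rfloor$ consecutive blocks of $\ell$ routes. Each block has mass at least $\mu\ell$. We can thus let $w$ fall monotonically by exactly $\mu\ell$ across each block, with $|(Dw)_i|\le\delta_i$. On the remaining PPs, set $w_i=-k\mu\ell$.

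A PP at distance $t$ from $\{1,\dots,\ell+1\}$ has $w_i\le-\mu(t-\ell)$. These distances sum to $\lfloor(N-\ell)^2/4\rfloor\ge(N^2-2N\ell)/4$. Hence

$$
\omega:=-\frac1N\sum_iw_i\ge\frac{\mu(N-6\ell)}4\ge\frac{\mu N}4\Big(1-\frac6q\Big).\tag{20}
$$

By Proposition 5(i), there is $s\in\mathbf 1^\perp$ with $Ps=w+\omega\mathbf 1$. Since $Cs=Dw$, the vector $\theta s$ is a rest state for every $0<\theta<1$. Thus $\mathcal E\ge\|s\|_\infty/2$. Moreover, $w$ vanishes on $J$, so

$$
\omega|J|=\mathbf 1_J^TPs\le\|P\mathbf 1_J\|_1\|s\|_\infty.
$$

Substituting (14), (17) and (20), the unknown scale $\mu$ cancels:

$$
\mathcal E\ge\frac{\sigma N}8\cdot\frac{(1-6/q)(1-8/q)}{1+9/q}\ge\frac{\sigma N}8\Big(1-\frac{23}q\Big).\qquad∎
$$

Since $C\mathbf 1=0$, a constant may be added to these rest states. The bound therefore holds with positive stock levels as well.

## IV. Designs That Attain the Limits

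All $N\times N$ matrices in this section are circulant, so they commute. A matrix is *stochastic* if its entries are nonnegative and its rows sum to one. We write $\Lambda=D^TD=D+D^T$.

### A. A design condition

**Proposition 8**: Let $P$ be a symmetric positive definite circulant matrix with $P\mathbf 1=\mathbf 1$ and $P_{ij}=0$ for $\mathrm{dist}(i,j)\ge r$. Suppose that

$$
P^{-1}=S(I+QD)\tag{21}
$$

with $S$ stochastic. Put $y=DPs$ and $K=DPD^T$. Let all routes use an odd law $f$ that vanishes on $[0,\delta)$ and is positive on $[\delta,\infty)$. Assume one of the following:

(a) $\alpha:=\delta-\|K\|_2/2>0$;

(b) $f(\theta)\le L\theta$ for $\theta\ge0$, and $\alpha:=(1-L\|K\|_2/2)\delta-K_{11}/2>0$.

Then the design has radius $r$. It is surely dissipative in case (a) and mean dissipative in case (b). The expected total number of transports is at most $\tilde s(0)^TP\tilde s(0)/(2\alpha)$, and

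$$
\mathcal E\le\frac\delta2\Big(\frac N4+\|Q\|_\infty\Big).\tag{22}
$$

**Proof**: The radius follows from the band of $P$. For $V=\tilde s^TP\tilde s/2$, (3) gives

$$
\Delta V=-y^Tu+\tfrac12u^TKu.
$$

Thus (6) holds with $\Gamma=K/2$. In case (a), $\Delta V\le-\alpha\|u\|_1$ for every possible outcome.

In case (b), put $p_i=f(y_i)$. By independence,

$$
E[u^TKu\mid s]=p^TKp+K_{11}\sum_i(|p_i|-p_i^2)\le\sum_i|p_i|\big(L\|K\|_2|y_i|+K_{11}\big).
$$

Also $y^Tp=\sum_i|p_i||y_i|$, and $|y_i|\ge\delta$ whenever $p_i\ne0$. Hence, in both cases,

$$
E[\Delta V\mid s]\le-\alpha\sum_i|f(y_i)|=-\alpha E[\|u\|_1\mid s].
$$

Summing over time bounds the expected number of transports. It also shows that, almost surely, $s(t)$ is eventually constant and $\sum_t\sum_i|f(y_i(t))|<\infty$. The final state therefore has $|y_i|<\delta$ for all $i$. The routes become empty and $g\to0$ by (4), so both buffers of PP $i$ converge to $s_i/2$.

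In the final state, $w=P\tilde s$ has zero mean and satisfies $Dw=y$. The mean distance from a point of the ring is at most $N/4$, so $\|w\|_\infty\le\delta N/4$. Finally, (21) gives $\tilde s=S(w+Qy)$, which proves (22). ∎

The difference between the two laws can be seen here. Condition (a) must allow for many routes acting together, and involves $\|K\|_2$. Under (b), routes near the threshold act rarely, and the dead zone need only be of order $K_{11}$.

### B. Optimal order for every radius

Smoothing makes $K$ small, but it can hide rapid variations of the stock and make $Q$ large. We use a filter whose inverse is explicit. For an integer $1\le m\le r$, put

$$
\lambda=\frac m{m+1},\qquad\rho=m(m+1),\qquad\nu=m(m+1)^2,
$$

$$
F=\frac{1-\lambda}{1-\lambda^m}\sum_{j=0}^{m-1}\lambda^jZ^j,\qquad W=F^TF.
$$

In each procedure below, $y=DPs$ and $f(\theta)=0$ for $|\theta|<\delta$.

**Procedure A (deterministic actuators)**: Take $m=r$, $P=W$ and $\delta=5/\rho$. Use $f(\theta)=\operatorname{sign}\theta$ for $|\theta|\ge\delta$.

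**Procedure B (probability control, $r\ge2$)**: Take $m=\lfloor r/2\rfloor$, $P=W^2(I+m\Lambda)$, $\delta=100/\nu$ and $L=\rho/100$. Use $f(\theta)=\tanh(L\theta)$ for $|\theta|\ge\delta$.

The law in Procedure B is the normalizer (33-a) of [1].

**Proposition 9**: Both procedures have radius $r$. Procedure A is surely dissipative, with $\mathcal E\le5+5N/(8r^2)$. Procedure B is mean dissipative, with $\mathcal E\le200+100N/r^3$.

**Proof**: Since $I+mD=(I-\lambda Z)/(1-\lambda)$,

$$
M:=(I+mD)F=\frac{I-\lambda^mZ^m}{1-\lambda^m}.
$$

We have $\lambda^m\le1/2$, so $\|M\|_2\le3$. The inverse $M^{-1}=(1-\lambda^m)\sum_{k\ge0}\lambda^{mk}Z^{mk}$ is stochastic, and hence so is $S_0=(M^TM)^{-1}$. The identity $M^TM=(I+\rho\Lambda)W$ shows that $W$ is positive definite and that

$$
W^{-1}=S_0(I+\rho\Lambda),\qquad0\preceq\Lambda W\preceq\frac9\rho I.\tag{23}
$$

The matrix $F$ is stochastic, with entries at most $2/(m+1)$. Hence $W\mathbf 1=\mathbf 1$, $\|W\|_2\le1$ and $W_{11}\le2/(m+1)$. The entries of $W$ vanish at distances greater than $m-1$.

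For Procedure A, (23) gives $\|K\|_2\le9/\rho$, so condition (a) holds. It also gives (21) with $Q=\rho D^T$ and $\|Q\|_\infty=2\rho$. Now apply (22).

For Procedure B, $P$ is positive definite, $P\mathbf 1=\mathbf 1$, and the entries of $P$ vanish at distances greater than $2m-1\le r-1$. By (23),

$$
K=W(\Lambda W)+m(\Lambda W)^2\preceq\frac9\rho W+\frac{81m}{\rho^2}I.
$$

It follows that $K_{11}\le99/\nu$ and $\|K\|_2\le50/\rho$. Condition (b) holds with $\alpha>25/\nu$.

The matrix $R=(I+m\Lambda)^{-1}$ is stochastic, as the Neumann series for $(1+2m)I-m(Z+Z^T)$ shows. Multiplication by $I+m\Lambda$ verifies the identity

$$
(I+\rho\Lambda)^2R=I+(\nu I-m^3R)\Lambda.
$$

Thus (21) holds with $S=S_0^2$ and $Q=(\nu I-m^3R)D^T$, and $\|Q\|_\infty\le4\nu$. By (22), $\mathcal E\le200+25N/(2\nu)$. Finally, $r\le2m+1$ implies $\nu\ge r^3/8$. ∎

The numerical constants in Proposition 9 have not been optimized.

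### C. Optimal constants for a fixed radius

**Procedure C**: Fix $0<\varepsilon<1$ and let $\sigma$ be $\sigma_{\rm sure}$ or $\sigma_{\rm mean}$, according to the case. Take

$$
H=\sum_{j=1}^r\psi_jZ^j,\qquad P=(1-\varepsilon)H^TH+\varepsilon I,\qquad\delta=\sigma+2\varepsilon.
$$

(i) In the sure case, use $\psi_j=1/r$, and $f(\theta)=\operatorname{sign}\theta$ for $|\theta|\ge\delta$.

(ii) In the mean case, use $\psi_j=\sigma_{\rm mean}\,j(r+1-j)$, and $f(\theta)=\tanh(L\theta)$ for $|\theta|\ge\delta$, with $L=\varepsilon/(2\delta)$.

**Proposition 10**: Procedure C has radius $r$ and is dissipative in the corresponding sense. Its error satisfies $\mathcal E\le(\sigma+2\varepsilon)N/8+c_{r,\varepsilon}$, where $c_{r,\varepsilon}$ depends only on $r$ and $\varepsilon$.

**Proof**: In both cases $H$ is stochastic. So $P$ is positive definite, has the required band, and satisfies $P\mathbf 1=\mathbf 1$. Moreover, $\|K\|_2\le4$.

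In case (i), $DH=Z(I-Z^r)/r$. Thus $\|K\|_2/2\le(1-\varepsilon)\sigma+2\varepsilon<\delta$, which is condition (a).

In case (ii), (11) gives $K_{11}/2=(1-\varepsilon)\sigma+\varepsilon$. On the other hand, $(1-L\|K\|_2/2)\delta\ge\sigma+\varepsilon$. This is condition (b).

Write $P=\pi(Z)$, where the Laurent polynomial $\pi$ depends only on $r$, $\varepsilon$ and the case. We have $\pi(1)=1$ and $\pi\ge\varepsilon$ on the unit circle. The function

$$
\frac{1/\pi(z)-1}{1-z}
$$

is therefore analytic near that circle, and its Laurent coefficients there are absolutely summable. Substituting $Z$ in this series gives (21) with $S=I$ and $\|Q\|_\infty$ bounded independently of $N$. Apply (22). ∎

**Proof of Theorem 4**: Proposition 9 gives the upper bounds. For the mean case with $r=1$, use Procedure A.

If $N\ge46^3r^2$, Proposition 7 gives $\mathcal E\ge\max\{1/4,\sigma N/16\}$. This yields both lower bounds, since $\sigma_{\rm mean}\ge1/r^3$. Otherwise $N/r^3\le N/r^2<46^3$, and $\mathcal E\ge1/4$ suffices.

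For fixed $r$, the limits follow from Propositions 7 and 10 by letting $N\to\infty$ and then $\varepsilon\to0$. None of these bounds involves $h^i$ or $d^i$. ∎

## V. Numerical Illustration

Table 1 evaluates the limits in Theorem 4. Their ratio is $(r+1)(r+2)/(3r)$, so the advantage of probability control grows without bound in $r$.

Table 1: Optimal error divided by $N$, as $N\to\infty$

| Radius $r$ | 1 | 2 | 3 | 5 | 10 | 30 |
|---|---|---|---|---|---|---|
| Surely dissipative | 1/4 | 1/16 | 1/36 | 1/100 | 1/400 | 1/3600 |
| Mean dissipative | 1/8 | 1/32 | 1/80 | 1/280 | 1/1760 | 1/39680 |

A design of radius two can be checked by hand. Take $P=I-\Lambda/5$, so that

$$
y_i=(s_{i-1}+2s_i-2s_{i+1}-s_{i+2})/5.
$$

Here $K_{11}=4/5$ and $\|K\|_2\le5/4$. Since $\|P^{-1}\|_\infty\le5$, (21) holds with $S=I$, $Q=P^{-1}D^T/5$ and $\|Q\|_\infty\le2$. The tanh law with $\delta=0.45$ and $L=0.15$ satisfies condition (b). Hence

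$$
\mathcal E\le0.05625\,N+0.45.
$$

For large $N$, this is below the error of every surely dissipative design of radius two. For $N=100$ it is less than $6.1$ units. On the same ring, with the production gain $h=0.1$ used in [1], Procedure 1 of [1] has error greater than $27.7$ units.

## VI. Conclusions

For the designs of Definitions 1 and 2 on a ring, the best worst-case consensus error follows a square law in the sensing radius when the storage never increases. It follows a cube law when the storage does not increase in expectation. Requiring only the expected decrease proposed in [1] thus permits an accuracy that no deterministic design in the same class can reach. In all the designs of Section IV, transport stops after finitely many steps almost surely.

The upper bounds assume exact measurements and known delays. The lower bounds use real initial stocks, and they do not cover nonlinear compensators, asymmetric laws, clocked schedules or other supply rates. The corresponding limits under a nonzero throughput, and on networks other than a ring, remain open.
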